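\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\W}{\mathsf W}
\newcommand{\V}{\mathsf V}
\newcommand{\U}{\mathsf U}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{Robust Alignment in Almost Quadratic Time\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Gromov-Wasserstein (GW) distances compare contaminated datasets with optimal robustness. However, known algorithms that provably find a robust alignment of two arbitrary $n$-point clouds in $\R^d$ to accuracy $\delta$ take time $n^{\Omega(d)}$ or $\delta^{-\Omega(d^2)}$. We remove the dimension from the exponent. For every fixed $d$ and $\eta>0$, we find in time $O(n^2\delta^{-\eta})$ an isometry whose partial transport cost is near-optimal. The cost, an additive error $\delta$, and the discarded mass are inflated only by a factor $\exp(\mathrm{poly}\log\log\frac1\delta)$. No genericity is assumed, and the data may be arbitrarily close to symmetric. This yields an approximation algorithm for the first-order partial GW problem on well-conditioned data. It also yields an $O(n^{2+\eta})$-time estimator of the alignment between isometric distributions from adversarially corrupted samples, with the optimal exponent of the contamination level. The proof develops a noise-tolerant version of the group-theoretic approach to graph isomorphism.
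\end{abstract}

\section{Introduction}

Datasets recorded in different coordinate systems must be aligned before they can be compared. The Gromov-Wasserstein (GW) framework \cite{memoli} scores a matching $\pi$ by its distortion
\[
\dis_{p,q}(\pi)=\Big(\iint\big|\|x-x'\|^q-\|y-y'\|^q\big|^p\,d\pi(x,y)\,d\pi(x',y')\Big)^{1/p}.
\]
To allow for outliers, one minimizes over the set $\Pi^\eps(\mu,\nu)$ of nonnegative measures of mass $(1-\eps)_+$ whose marginals are dominated by $\mu$ and $\nu$. The minimum is the partial GW distance $\GW^\eps_{p,q}(\mu,\nu)$. We drop the subscripts when $p=q=2$ and the superscript when $\eps=0$.

Gong, Nietert, and Goldfeld \cite{gng} proved that, under $k$th moment bounds, $\GW^\eps$ estimates $\GW$ from $\eps$-contaminated data with the minimax optimal error $\eps^{1/2-2/k}$, plus a sampling term. They leave aside the estimation of the alignment itself, and their estimator is the global optimum of a nonconvex program.

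Finding the alignment is difficult even when the clean distributions are exactly isometric. Principal axes and other low-order invariants fail on nearly symmetric data. Methods with worst-case guarantees either guess the images of about $d$ points or search a space of $d\times d$ matrices. At the statistical accuracy $n^{-1/d}$, both cost $n^{\Omega(d)}$. We show that almost quadratic time suffices, at the price of a subpolynomial loss in accuracy.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) approximately minimizes the partial $1$-Wasserstein distance over all isometries, in time $O(n^2\delta^{-\eta})$. It gives a bicriteria approximation to the partial GW problem with $p=1$ (Corollary~\ref{cor:gw}). In the contamination model of \cite{gng}, the same method estimates the alignment map and certifies its quality (Theorem~\ref{thm:stat}). For isometric populations with enough moments and $d>4$, the error is $(\eps^{1/2-2/k}+n^{-1/d})^{1-o(1)}$ (Corollary~\ref{cor:test}).

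The set of good alignments can be very large and highly disconnected, so we never enumerate it. We use instead that it is an approximate coset: if $g_1,g_2,g_3$ are good, then $g_1g_2^{-1}g_3$ is almost as good. We show that such sets can be described by $O(\log\frac1\delta)$ elements and intersected in time $\delta^{-\eta}$. Dynamic programming over pairs of balls then assembles global alignments from local ones.

\subsection{Related Work}

GW estimation from clean data is studied in \cite{zgms,kw}, and robust Wasserstein estimation in \cite{ncg}. On general spaces, computing GW is NP-hard \cite{bgp}. For partial GW, \cite{chapel} gives a local method. For Euclidean GW, \cite{ryner} gives a global method that searches a space of dimension $d^2+1$. Guarantees for matching under distributional or separation assumptions appear in \cite{even,hur}.

The closest algorithmic results minimize the transport cost over rigid motions \cite{cgkr,dingxu}. They achieve constant or near-one approximation factors, but in dimension $d$ their running time has an exponent that grows with $d$. The same is true of sampling correspondences as in RANSAC \cite{ransac}. Dimension-free exponents are known for \emph{exact} congruence testing \cite{ep,ar}, which tolerates neither noise nor outliers. We know of no earlier robust algorithm with a dimension-free exponent and a subpolynomial worst-case approximation factor.

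Several ideas are borrowed. Our recursion is modeled on Luks's algorithm \cite{luks}. Lemmas~\ref{lem:schreier}--\ref{lem:refine} adapt Schreier generators and towers of groups \cite{fhl}, trading word length for time in the spirit of \cite{bkw}. Lemma~\ref{lem:cube} is the cube argument of \cite{bs}. We also use constraint generation as in \cite{clarkson}, exponential scaling to turn sums into maxima \cite{andoni}, and multiscale proxies for transport \cite{it}. The new difficulty is that errors compound when approximate symmetries are multiplied. Our recursion is therefore arranged so that group computations are nested only $O(\log\log\frac1\delta)$ deep.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $B(c,r)$ for a closed ball. Total variation (TV) takes values in $[0,1]$. The $p$-Wasserstein distance is $\W_p$, and $\W_1^\eps(\mu,\nu)=\min_{\pi\in\Pi^\eps(\mu,\nu)}\int\|x-y\|\,d\pi$. Constants $C$, and those in $O(\cdot)$ and $\lesssim$, depend only on the fixed parameters $d,\eta,p,k$. Set
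\[
\kappa=\kappa(\delta)=\exp\big(C\log^C(3+\log\tfrac1\delta)\big)=\delta^{-o(1)},
\]
where $C$ may change between statements. Running times count arithmetic operations and comparisons on reals, evaluations of elementary functions and the Gaussian distribution function, and draws of uniform variables.

\section{Efficient Robust Alignment}

We state the algorithmic tool first and then its consequences. The proofs are in Section~\ref{sec:proofs}.

\subsection{Matching at All Scales}

Let $\gamma_s=\mathcal N(0,s^2I)$ and $\V_s(\mu,\nu)=\|\mu*\gamma_s-\nu*\gamma_s\|_{\mathrm{TV}}$. Let $\D$ be the set of powers of two in $[\delta,1]$. A \emph{cloud} is a probability measure with at most $n$ atoms, supported in the unit ball of $\R^d$.

\begin{proposition}\label{prop:core}
Fix $d$ and $\eta>0$. Given $\delta\in(0,1]$, clouds $\mu,\nu$, and tolerances $t_s\ge\delta$ for $s\in\D$, a randomized algorithm running in time $O(n^2\delta^{-\eta})$ either gives up or returns an isometry $\hat T$ with $\|\hat T(0)\|\le8$. With probability at least $1-\delta^2$:
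\begin{enumerate}
\item[(i)] if it returns $\hat T$, then $\V_s(\hat T_\sharp\mu,\nu)\le\kappa t_s$ for all $s\in\D$;
\item[(ii)] it does not give up if some isometry $T$ with $\|T(0)\|\le4$ has $\V_s(T_\sharp\mu,\nu)\le t_s$ for all $s\in\D$.
\end{enumerate}
\end{proposition}

\subsection{Setting and Main Results}

\noindent\textbf{Point clouds.}
Define $\mathsf A^\eps(\mu,\nu)=\min_T\W_1^\eps(T_\sharp\mu,\nu)$, the minimum being over isometries of $\R^d$.

\begin{theorem}\label{thm:main}
Fix $d$ and $\eta>0$. Given clouds $\mu,\nu$, $\eps\in[0,1]$, and $\delta\in(0,1]$, a randomized algorithm running in time $O(n^2\delta^{-\eta})$ returns an isometry $\hat T$ such that, with probability at least $1-\delta$,
\[
\W_1^{\kappa\eps}(\hat T_\sharp\mu,\nu)\le\kappa\big(\mathsf A^\eps(\mu,\nu)+\delta\big).
\]
\end{theorem}

Since $\eta$ is arbitrary, any inverse polynomial $\delta$ gives time $O(n^{2+\eta})$ and $\kappa=n^{o(1)}$. The statement is informative when $\kappa\eps<1$. For example, if $\delta$ is a fixed power of $\eps$, the discarded mass is $\eps^{1-o(1)}$. Once $\hat T$ is known, one linear transport problem produces a GW plan.

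\begin{corollary}\label{cor:gw}
On the event of Theorem~\ref{thm:main}, let $\hat\pi\in\Pi^{\kappa\eps}(\mu,\nu)$ minimize $\int\|\hat T(x)-y\|\,d\pi$. If $\mathrm{Cov}(\mu)\succeq\lambda I$ with $\lambda>0$ and $\eps\le\lambda/8$, then
\[
\dis_{1,q}(\hat\pi)\lesssim\kappa\big(\lambda^{-2}\,\GW^\eps_{1,q}(\mu,\nu)+\delta\big),\qquad q\in\{1,2\}.
\]
If $\GW^\eps(\mu,\nu)=0$, then $\dis_{2,2}(\hat\pi)^2\lesssim\kappa\delta$, with no covariance assumption.
\end{corollary}

\noindent\textbf{Finite-sample setting.}
We use the model of \cite{gng}, normalized to unit scale. Let $\mathcal G_k$ be the laws on $\R^d$ with $\E\|X\|^k\le1$. We draw $n$ i.i.d.\ points from each of $\mu,\nu\in\mathcal G_k$. An adversary who sees both samples replaces up to $\eps n$ points in each, where $\eps$ is known. An alignment is identifiable only up to the symmetries of $\mu$, so we measure its error by $\W_p(\hat T_\sharp\mu,\nu)$, evaluated on the \emph{clean populations}.

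\begin{theorem}\label{thm:stat}
Fix $d$, $\eta>0$, and $1\le p<k$. Put $\xi=1\wedge(\eps+n^{-1/2})$, $\rho=\xi^{1/p-1/k}+n^{-1/d}$, and $\kappa=\kappa(\xi)$. In time $O(n^{2+\eta})$ one can compute an isometry $\hat T$ and a number $\U\ge0$ such that, for all $\mu,\nu\in\mathcal G_k$ and all adversaries,
\[
\E\big[(\W_p(\hat T_\sharp\mu,\nu)-\U)_+\big]\le\kappa\rho,\qquad
\E[\U]\le\kappa\Big(\rho+\xi^{-\frac{p-1}{pk}}\mathsf A^0(\mu,\nu)^{1/p}\Big).
\]
Conversely, every estimator has $\E[\W_p(\hat T_\sharp\mu,\nu)]\gtrsim\eps^{1/p-1/k}$ for some isometric $\mu,\nu\in\mathcal G_k$ and some adversary.
\end{theorem}

The error is thus $\rho^{1-o(1)}$ for isometric populations. For $p=1$ and arbitrary populations, it is at most $2\kappa(\mathsf A^0(\mu,\nu)+\rho)$. One choice of $p$ controls the quadratic GW distance.

\begin{corollary}\label{cor:test}
Let $d>4$, $k\ge4d/(d-4)$, and $p=2k/(k-2)$. Then $\rho\asymp\eps^{1/2-2/k}+n^{-1/d}$. The test $\U>10\kappa\rho$ distinguishes $\GW(\mu,\nu)=0$ from $\GW(\mu,\nu)\ge160\kappa\rho$ with error probabilities at most $0.1$. In the first case, $\E[\W_p(\hat T_\sharp\mu,\nu)]\le2\kappa\rho$.
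\end{corollary}

\begin{remark}[Comparison to estimating the distance]
Up to logarithms, no estimator of the value $\GW(\mu,\nu)$ has worst-case risk below this $\rho$, whatever its running time (\cite[Theorems 1 and 2]{gng} and \cite[Theorem 3.3]{kw}). We do not claim that the sampling term is optimal for aligning or testing exactly isometric pairs.
\end{remark}

\section{Proofs}\label{sec:proofs}

We may assume that $\delta$ is below a small constant. Put $L=\log(1/\delta)$. A quantity is \emph{mild} if it is at most $\exp((\log L)^C)$ for some constant $C$. In particular, mild quantities are below $e^{\sqrt L}$. Let $\zeta=\delta^{d+3}$, and let $\theta\in(0,1/3)$ be a constant chosen at the end.

\subsection{Computing with Approximate Cosets}

Let $G=O(d)$. Let $\Gamma$ be $G$ or $G\times G$, with pairs viewed as block diagonal matrices. The operator norm gives a bi-invariant metric on $\Gamma$. A \emph{list} is a finite subset $S\subset\Gamma$. A \emph{word} over $S$ is a product $g_1g_2^{-1}g_3\cdots g_j$ of odd length $j$, with all $g_i\in S$. Let $\gen Sm$ be the set of elements within distance $m\zeta$ of a word of length at most $m$. It is empty if $S$ is. Substituting words into words gives
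\begin{equation}\label{eq:nest}
S'\subset\gen Sm\quad\Longrightarrow\quad\gen{S'}{m'}\subset\gen S{2mm'}.
\end{equation}
Also $\gen{Sv}m=\gen Sm\,v$ for $v\in\Gamma$. In this subsection, exponents $C$ in the bounds $m^C$ and $L^C$ do not depend on $m$.

\begin{lemma}\label{lem:cube}
There is $m_*\in[L,CL]$ such that every sequence $g_0,g_1,\dots$ of more than $m_*$ elements of $\Gamma$ has a term $g_j\in\gen{g_0,\dots,g_{j-1}}{m_*}$.
\end{lemma}
\begin{proof}
Choose an integer $N\in[L,CL]$ such that $\Gamma$ is covered by fewer than $2^N$ sets of diameter $\zeta$, and let $m_*=4N+1$. Put $u_i=g_0^{-1}g_i$. Two of the products $u_1^{e_1}\cdots u_N^{e_N}$, $e\in\{0,1\}^N$, are $\zeta$-close. Let $j$ be the last index where their exponents differ. Cancelling the common suffix gives $\|wu_j-w'\|\le\zeta$, where $w,w'$ are subproducts of $u_1,\dots,u_{j-1}$. So $g_j$ is $\zeta$-close to the word $g_0w^{-1}w'$.
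\end{proof}

\begin{lemma}\label{lem:schreier}
Let $S\neq\emptyset$ be a list, with $|S|$ and $m$ mild. Call words over $S$ of length at most $m$ short. Suppose that they carry labels, computable in mild time and taking at most $N\le\delta^{-C}$ values. In time $N$ times a mild factor, one can build a list $R$ of short words and a list $H\ni I$ such that:
\begin{enumerate}
\item[(a)] at most $|S|+m$ elements of $R$ share a label;
\item[(b)] every $\tau\in H$ equals $x\bar x^{-1}$ for short words $x,\bar x$ with the same label;
\item[(c)] every short word equals $\tau_1\cdots\tau_jv$ with $v\in R$, $\tau_i\in H$, and $j\le m/2$. In particular, it is a word of length at most $m$ over $Hv$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R_1=S$. For odd $i\le m-2$, form $R_{i+2}$ by keeping one element of $R_iS^{-1}S$ per label. For each $x\in R_iS^{-1}S$, put $x\bar x^{-1}$ in $H$, where $\bar x$ is the kept element with the label of $x$. Add $I$ to $H$, and let $R=\bigcup_iR_i$. Parts (a) and (b) are clear. Part (c) follows by induction on the length, writing $x=vg^{-1}g'$ as $(x\bar x^{-1})\bar x$. Its last claim uses $\tau=(\tau v)v^{-1}$.
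\end{proof}

\begin{lemma}[Testing and compression]\label{lem:test}
(a) Let $|S|$ and $m\ge m_*$ be mild. A test running in time $\delta^{-\theta}$ accepts every $g\in\gen Sm$ and rejects every $g\notin\gen S{m^C}$.

(b) Any list $S$ can be compressed in time $|S|\delta^{-\theta}$ to a sublist $S'$ with $|S'|\le m_*$ and $S\subset\gen{S'}{L^C}$.
\end{lemma}
\begin{proof}
Testing gives compression. Start with $S'=\emptyset$, scan $S$, and add an element to $S'$ whenever the test for $(S',m_*)$ rejects it. By Lemma~\ref{lem:cube}, this happens at most $m_*$ times. So at most $m_*$ nontrivial tests are built, and $|S|$ queries are made.

For (a), put $\beta=\delta^{\theta/(6d^2)}$, $N_0=\beta^{-2d^2}=\delta^{-\theta/3}$, and $\sigma_i=\zeta\beta^{-i}$. We build tests for lists of diameter at most $\sigma_i$ by induction on $i$. Up to mild factors, building will take time $N_0^2$ and a query time $N_0$. A constant number of steps reaches $\sigma_i\ge2$.

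Fix $g_1\in S$. All short words lie within $m\sigma_i$ of $g_1$. For $i=0$, accept exactly when $\|g-g_1\|\le2m\zeta$.

For $i\ge1$, label words by their cells in a grid whose cells have diameter $\sigma_{i-1}/2$. There are at most $(Cm)^{2d^2}N_0$ labels. Lemma~\ref{lem:schreier} gives $R$ and $H$, and $H$ lies within $\sigma_{i-1}/2$ of $I$. By induction we can compress $H$ to $H'$, so that $\gen Hm\subset\gen{H'}{m'}$ with $m'=2mL^C$. Build the test for $(H',m')$. On input $g$, scan $R$ and apply that test to $gv^{-1}$ for each $v$ with $\|g-v\|\le2m\sigma_{i-1}$. Accept if any of these queries accepts. By Lemma~\ref{lem:schreier}(a), only mildly many $v$ qualify, so both time bounds persist.

If $g\in\gen Sm$, Lemma~\ref{lem:schreier}(c) supplies a qualifying $v$ with $gv^{-1}\in\gen Hm$, and we accept. If we accept, then $g\in\gen{H'v}{(m')^C}$ for some $v\in R$. Since $Hv\subset\gen S{3m}$, \eqref{eq:nest} gives $g\in\gen S{m^{C'}}$ for a constant $C'$.
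\end{proof}

The next lemma imposes a finite-dimensional constraint.

\begin{lemma}[Refinement]\label{lem:refine}
Let $|S|$ and $m\ge m_*$ be mild, and let $t>0$. Let $\Psi$ be a map, computable in mild time, from $\Gamma$ to a fixed normed space of constant dimension $J$. Assume that for all $x,\bar x,g\in\Omega=\gen S{\exp\sqrt L}$,
\begin{align}
\|\Psi(x\bar x^{-1}g)-\Psi(g)\|&\le C\|\Psi(x)-\Psi(\bar x)\|,\label{eq:inv}\\
\|\Psi(x)-\Psi(\bar x)\|&\le(t/\zeta)\|x-\bar x\|.\label{eq:lip}
\end{align}
In time $\delta^{-2\theta}$ one can find a list $S'$ of at most $m_*$ words over $S$, each of length at most $m^C$, such that $\|\Psi\|\le m^Ct$ on $S'$ and
\[
A:=\{g\in\gen Sm:\|\Psi(g)\|\le t\}\subset\gen{S'}{mL^C}.
\]
\end{lemma}
\begin{proof}
Put $\beta=\delta^{\theta/(3J)}$ and $t_i=t\vee(\beta^it/\zeta)$. We construct lists $S_i$ and numbers $m_i$ with
\[
A\subset\gen{S_i}{m_i},\qquad\|\Psi\|\le Cm_it_i\ \text{ on }S_i.
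\]
Start with $S_0=S$ and $m_0=m$. If $\|\Psi\|>3t_0$ somewhere on $S$, then $A=\emptyset$ by \eqref{eq:lip}, and we return $\emptyset$. We do the same if some $S_i$ is empty. Every product below is a word of mild length over $S$, and so lies in $\Omega$.

By \eqref{eq:inv}, words of length at most $m_i$ over $S_i$ have $\|\Psi\|\le Cm_i^2t_i$. Label them by the cell containing $\Psi$ in a grid whose cells have diameter $t_{i+1}$. There are at most $(Cm_i^2/\beta)^J$ labels. Take $R$ and $H$ from Lemma~\ref{lem:schreier}. By \eqref{eq:inv}, left multiplication by an element of $H$ changes $\Psi$ by at most $Ct_{i+1}$.

Any $g\in A$ is within $m_i\zeta$ of a word $w=\tau_1\cdots\tau_jv$ as in Lemma~\ref{lem:schreier}(c). By \eqref{eq:lip}, $\|\Psi(w)\|\le(1+m_i)t$. Hence $\|\Psi(v)\|\le Cm_it_{i+1}$. Let $R^*$ consist of the $v\in R$ that obey this bound. Then $A\subset\gen{HR^*}{m_i}$, and $\|\Psi\|\le Cm_it_{i+1}$ on $HR^*$. Compress $HR^*$ to obtain $S_{i+1}$, with $m_{i+1}=2m_iL^C$.

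Up to a mild factor, $|HR^*|\le\delta^{-2\theta/3}$, which gives the time bound. Elements of $S_{i+1}$ are words of length at most $3m_i$ over $S_i$. After a constant number of steps $t_i=t$, and we return $S_i$.
\end{proof}

\begin{lemma}[Intersection]\label{lem:cap}
Let $S_1,\dots,S_\ell\subset G$ have size at most $m$, with $m$ mild. In time $\ell\delta^{-3\theta}$ one can find a list $S$ of mild size such that
\[
\bigcap_j\gen{S_j}m\subset\gen S{m'},\qquad S\subset\bigcap_j\gen{S_j}{m'},
\]
where $m'$ is mild and depends neither on $\ell$ nor on the lists.
\end{lemma}
\begin{proof}
We may assume $m\ge m_*$. For $\ell=2$, apply Lemma~\ref{lem:refine} to $S_1\times S_2$, with $\Psi(g_1,g_2)=g_1^{-1}g_2-I$ and $t=2\zeta$. Condition \eqref{eq:lip} is clear. Condition \eqref{eq:inv} holds because $\Psi(xu)-\Psi(\bar xu)=u_1^{-1}(\Psi(x)-\Psi(\bar x))u_2$. Words can be padded to equal length, so $g\in\gen{S_1}m\cap\gen{S_2}m$ implies $(g,g)\in\gen{S_1\times S_2}m$. The first coordinates of the output therefore form a list $S$ with
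\[
\gen{S_1}m\cap\gen{S_2}m\subset\gen S{mL^C},\qquad S\subset\gen{S_1}{m^C}\cap\gen{S_2}{m^C}.
\]

For $\ell\le m_*+1$, repeat this along a balanced binary tree, which has height $O(\log L)$. At height $i$ the first inclusion holds with parameter $mL^{Ci}$. By \eqref{eq:nest}, both claims hold at the root with the mild parameter $m_1=\prod_{i\le C\log L}2(mL^{Ci})^C$.

For general $\ell$, keep a set $\mathcal I$ of indices, initially $\{1\}$. Compute $S$ for the lists indexed by $\mathcal I$, from scratch. Test each $g\in S$ against each $S_j$, using Lemma~\ref{lem:test}(a) with parameter $m_2=2m_*m_1$. If all tests accept, return $S$, which is valid with $m'=m_2^C$. Otherwise record a rejected pair $(g,j)$, add $j$ to $\mathcal I$, and repeat.

The $i$th recorded pair has $g_i\notin\gen{S_{j_i}}{m_2}$, while all later recorded elements lie in $\gen{S_{j_i}}{m_1}$. By \eqref{eq:nest}, $g_i\notin\gen{g_{i+1},g_{i+2},\dots}{m_*}$. Lemma~\ref{lem:cube}, applied in reverse order, shows that $m_*+1$ pairs cannot be recorded. Thus $|\mathcal I|\le m_*+1$ throughout, and there are at most $m_*+1$ rounds.
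\end{proof}

\subsection{From Local to Global Alignments}

Fix clouds $\mu,\nu$ and a scale $s\in[\delta,1]$. Let $f$ and $h$ be the densities of $\mu*\gamma_s$ and $\nu*\gamma_s$. They are bounded by $\delta^{-d}$ and are $\delta^{-d-1}$-Lipschitz. For $g\in G$ put
\[
F_{c,r}(g)=\int_{B(c,r)}|f-h\circ g|.
\]
The same integral over $\R^d$ equals $2\V_s(g_\sharp\mu,\nu)$.

Let $b=\delta^\theta$. We use the radii $r=L,Lb,Lb^2,\dots$, ending with the first one that is at most $bs$. There are constantly many, and all satisfy $r>b^2s$, so $br\ge\delta^2$. All centers below have norm $O(L)$. Therefore, if $\|g-g'\|\le m\zeta$ and $r_1\le3r$, then
\begin{equation}\label{eq:cont}
\|gc-g'c\|\le mbr,\qquad|F_{c,r_1}(g)-F_{c,r_1}(g')|\le m\delta r^d.
\end{equation}

\begin{lemma}[Local triangle inequality]\label{lem:local}
Let $1\le m,K\le e^{\sqrt L}$ and $t\ge\delta$. If $\|gc-y\|\le Kbr$ on a list $S$, then $\|gc-y\|\le2mKbr\le r/4$ on $\gen Sm$. If also $F_{c,2r}\le Ktr^d$ on $S$, then $F_{c,r}\le2mKtr^d$ on $\gen Sm$.
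\end{lemma}
\begin{proof}
Write a word as $w=g_1u_1\cdots u_j$, with $u_i=g_{2i}^{-1}g_{2i+1}$ and $2j+1\le m$. Each $u_i$ moves $c$ by at most $2Kbr$. So $\|wc-y\|\le mKbr$, and every subproduct of the $u_i$ moves $c$ by at most $r/4$. The identity
\[
f\circ u_i-f=(f-h\circ g_{2i})\circ u_i+(h\circ g_{2i+1}-f)
\]
gives $\int_{B(c,3r/2)}|f\circ u_i-f|\le2Ktr^d$. Next,
\[
h\circ w-f=(h\circ g_1-f)\circ u_1\cdots u_j+\sum_{i=1}^j(f\circ u_i-f)\circ u_{i+1}\cdots u_j.
\]
Integrating over $B(c,r)$ gives $F_{c,r}(w)\le mKtr^d$. Now use \eqref{eq:cont}.
\end{proof}

Let $\Lambda_r=(r/\sqrt d)\mathbb Z^d$, so that every point is within $r/2$ of $\Lambda_r$. Fix a rough guess $g_0\in G$. A \emph{task} consists of one of our radii $r$, centers $c\in\Lambda_r$ and $y\in\Lambda_{br}$, and a tolerance $t\ge\delta$. Its solution set is
\[
A(r,c,y,t)=\{g\in G:\ \|g-g_0\|\le b^3,\ \|gc-y\|\le br,\ F_{c,3r}(g)\le tr^d\}.
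\]
A list $S$ of size at most $K$ \emph{$K$-solves} the task if
\begin{equation}\label{eq:solve}
A(r,c,y,t)\subset\gen SK,\quad\text{and}\quad\|gc-y\|\le Kbr,\ \ F_{c,2r}(g)\le Ktr^d\ \text{ for all }g\in S.
\end{equation}
At the cost of doubling $K$, we may round $t$ up to a power of two. The solution set does not change once $t\ge C\delta^{-d}$. So only $O(L)$ tolerances are needed. Call $c$ \emph{active} if it is within $4r+sL$ of an atom of $\mu$, and define active $y$ in the same way using $\nu$.

\begin{lemma}\label{lem:dp}
For a mild $K$, all tasks with $c$ and $y$ active can be $K$-solved in total time $n^2\delta^{-12d\theta}$, with failure probability $e^{-\Omega(L^2)}$.
\end{lemma}
\begin{proof}
\emph{An initial list.} Every element of $G$ is a product of $\binom d2$ rotations in coordinate planes and at most one fixed reflection. Let $S_G$ consist of $I$, that reflection, and the coordinate rotations by angles $2\pi2^{-i}$, $i\le CL$. Then $G=\gen{S_G}{CL}$. Apply Lemma~\ref{lem:refine} to $S_G$, with $\Psi(g)=g^{-1}y-c$ and tolerance $br$. Condition \eqref{eq:inv} holds with constant $1$, and \eqref{eq:lip} holds since $\|y\|\le br/\zeta$. We obtain a list $S_0$ with
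\[
\{g:\|gc-y\|\le br\}\subset\gen{S_0}{L^C},\qquad\|gc-y\|\le L^Cbr\ \text{ on }S_0.
\]
By Lemma~\ref{lem:local}, $\|gc-y\|\le r/4$ on $\Omega=\gen{S_0}{\exp\sqrt L}$.

\smallskip
\emph{Tasks with an inactive center.} These are solved on demand. Fix a finite union $\mathcal U$ of disjoint axis-parallel cubes with $B(0,9/4)\subset\mathcal U\subset B(0,11/4)$, and let $M=\int_{c+r\mathcal U}f+\int_{y+r\mathcal U}h$. Either $f\le\delta$ on $B(c,4r)$ or $h\le\delta$ on $B(y,4r)$. Hence, for $g\in\Omega$,
\[
F_{c,2r}(g)\le M\le F_{c,3r}(g)+C\delta r^d.
\]
Return $S_0$ if $M\le C'tr^d$, for a large constant $C'$, and return $\emptyset$ otherwise. The integral at an active center is precomputed in time $O(n)$. The integral at an inactive center is $O(\delta r^d)$ and may be replaced by zero.

\smallskip
\emph{The smallest radius.} Here $r\le bs$. Let $P$ and $Q$ be the Taylor polynomials of $f$ at $c$ and of $h$ at $y$, of constant degree $D=\lceil(d+2)/\theta\rceil$. Their errors on $B(c,4r)$ and $B(y,4r)$ are at most $C\delta^{-d}b^{D+1}\le\delta$. Put $\Psi(g)=Q\circ g-P$, with the Euclidean norm of its coefficients in the variable $(x-c)/r$. Equivalence of norms on polynomials of degree at most $D$ gives, for $g\in\Omega$,
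\[
r^{-d}F_{c,2r}(g)\lesssim\|\Psi(g)\|+\delta,\qquad\|\Psi(g)\|\lesssim r^{-d}F_{c,3r}(g)+\delta.
\]
To check \eqref{eq:inv}, let $u=\bar x^{-1}g$. Then $\Psi(xu)-\Psi(\bar xu)=(\Psi(x)-\Psi(\bar x))\circ u$. Composition with $u$ has bounded norm, because $u$ is an isometry that moves $c$ by at most $r/2$. To check \eqref{eq:lip}, note that $\|\nabla Q\|\lesssim\delta^{-d-1}$ on $B(y,4r)$. So $\Psi$ has Lipschitz constant at most $CL\delta^{-d-1}\le\delta/\zeta$ on $\Omega$. Lemma~\ref{lem:refine}, applied to $S_0$ with tolerance $Ct$, now solves the task.

\smallskip
\emph{The recursion.} Suppose that tasks of radius $r'=br$ are $K'$-solved, with $K'$ mild. Let $c_1,\dots,c_\ell$ be the points of $\Lambda_{r'}\cap B(c,2r+r')$, so $\ell\lesssim b^{-d}$. The balls $B(c_j,r')$ cover $B(c,2r)$. The balls $B(c_j,3r')$ lie in $B(c,3r)$ and cover no point more than a constant $C_1$ times.

Draw $\lceil L^2\rceil$ independent vectors $(E_j)_{j\le\ell}$ of i.i.d.\ standard exponential variables. For each draw and each $z\in\Lambda_{b^3r}\cap B(y,2br)$, let $y_j$ be a point of $\Lambda_{br'}$ nearest to $z+g_0(c_j-c)$, and put
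\[
t_j=C_1tb^{-d}E_j+\delta.
\]
Apply Lemma~\ref{lem:cap} to the lists that solve the tasks $(r',c_j,y_j,t_j)$, $j\le\ell$. Take the union of the results over all draws and all $z$, and compress it to a list $S$. We check \eqref{eq:solve}.

Write $A=A(r,c,y,t)$ and fix $\bar g\in A$. The numbers $a_j=F_{c_j,3r'}(\bar g)$ sum to at most $C_1tr^d$. So a draw satisfies $a_j\le C_1tr^dE_j$ for all $j$ with probability
\[
\exp\Big(-\sum\nolimits_ja_j/(C_1tr^d)\Big)\ge1/e.
\]
Take a $\zeta$-net inside $A$ of size at most $\delta^{-C}$. Except with probability $e^{-\Omega(L^2)}$, every net point has such a draw. By \eqref{eq:cont}, every $g\in A$ then has a draw with $F_{c_j,3r'}(g)\le t_j(r')^d$ for all $j$. Taking $z$ nearest to $gc$, we also have
\[
\|gc_j-y_j\|\le\|gc-z\|+\|g-g_0\|\,\|c_j-c\|+br'/2\le4b^3r+br'/2\le br'.
\]
So $g$ lies in all $\ell$ solution sets. Lemmas~\ref{lem:cap} and~\ref{lem:test}(b) give $A\subset\gen SK$ for a mild $K$.

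Conversely, let $g\in S$. By Lemmas~\ref{lem:cap} and~\ref{lem:local}, for some draw and some $z$,
\[
\|gc_j-y_j\|\le r'/4,\qquad F_{c_j,r'}(g)\le K_1t_j(r')^d\quad\text{for all }j,
\]
where $K_1\ge1$ is mild and deterministic. Using the $c_j$ nearest to $c$ gives $\|gc-y\|\le4br$. Now fix a $\zeta$-net of $G$ of size at most $\delta^{-C}$. For $\bar g$ in this net, put
\[
a_j'(\bar g)=\big(F_{c_j,r'}(\bar g)-2K_1\delta(r')^d\big)_+.
\]
By \eqref{eq:cont}, the net point nearest to $g$ satisfies $a_j'(\bar g)\le K_1C_1tr^dE_j$ for all $j$. A fixed net point with $\sum_ja_j'(\bar g)>L^2K_1C_1tr^d$ satisfies these inequalities with probability at most $e^{-L^2}$. A union bound over the net and the draws shows that, except with probability $e^{-\Omega(L^2)}$, every $g\in S$ has
\[
F_{c,2r}(g)\le\sum_jF_{c_j,r'}(g)\le L^2K_1C_1tr^d+3\ell K_1\delta(r')^d\le Ktr^d
\]
for a mild $K$. There are constantly many radii, so $K$ remains mild. There are at most $\delta^{-C}$ stored tasks, so the total failure probability is $e^{-\Omega(L^2)}$.

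\smallskip
\emph{Running time.} We ignore mild factors, which also cover rounding to grids and table look-ups. Since $r>b^2s$, each radius has at most $nb^{-2d}$ active $c$ and $nb^{-3d}$ active $y$. Integrals and Taylor coefficients cost $O(n)$ per active center. Each task uses $b^{-2d}$ values of $z$, at cost $b^{-d}\delta^{-3\theta}$ each. The total is $n^2\delta^{-(8d+3)\theta}$ times a mild factor.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We first search over $G$ only, allowing any $O(L)$ scales in $[\delta,1]$. For each scale $s$, and each $g_0$ in a $b^3$-net of $G$ of size $O(b^{-3d^2})$, solve the task $(L,0,0,2t_s)$. Compress the union over $g_0$ to a list $S_s$. For a mild $K$,
\[
\{g:\V_s(g_\sharp\mu,\nu)\le t_s\}\subset\gen{S_s}K,\qquad F_{0,2L}\le Kt_sL^d\ \text{ on }S_s.
\]
Apply Lemma~\ref{lem:cap} to the lists $S_s$. Return any element $g$ of the result, or give up if it is empty. It is nonempty whenever some element of $G$ meets all tolerances. The densities have mass at most $\delta$ outside $B(0,L)$, so Lemma~\ref{lem:local} gives $\V_s(g_\sharp\mu,\nu)\le\kappa t_s$ for all $s$. The time is at most $n^2\delta^{-16d^2\theta}$, and the failure probability is $e^{-\Omega(L^2)}\le\delta^2$.

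To include translations, let $\omega=\delta^3$ and $\iota(x)=(\omega x,1)/2\in\R^{d+1}$. Then $\V_{\omega s/2}(\iota_\sharp\alpha,\iota_\sharp\alpha')=\V_s(\alpha,\alpha')$ for all $\alpha,\alpha'$. Suppose that $g\in O(d+1)$ and an isometry $T$ satisfy
\begin{equation}\label{eq:lift}
\|g\iota(x)-\iota(T(x))\|\lesssim\omega^2\quad\text{for }\|x\|\le1.
\end{equation}
Since $\V_s\le\W_1/s$, the quantities $\V_{\omega s/2}(g_\sharp\iota_\sharp\mu,\iota_\sharp\nu)$ and $\V_s(T_\sharp\mu,\nu)$ then differ by at most $C\omega/s\le\delta$.

Run the search above on $\iota_\sharp\mu$ and $\iota_\sharp\nu$, with accuracy $\delta^4/2$, scales $\omega s/2$, and tolerances $2t_s$. If $T(x)=Ux+v$ with $\|v\|\le4$, then \eqref{eq:lift} holds for
\[
g=\exp\begin{pmatrix}0&\omega v\\-\omega v^\top&0\end{pmatrix}\cdot\begin{pmatrix}U&0\\0&1\end{pmatrix}.
\]
This proves (ii).

Now let $g$ be the output, and let $e$ be the last basis vector. If $\|ge-e\|>8\omega$, a half-space shows that the lifted distances are at least $1/2$ at every scale. Then $\kappa t_s\ge1$ for all $s$, after enlarging $\kappa$, and we may return the identity. Otherwise write $g=\left(\begin{smallmatrix}U'&v'\\w^\top&a\end{smallmatrix}\right)$. We have $\|w\|=\|v'\|\le8\omega$, $1-a\le32\omega^2$, and $U'^\top U'=I-ww^\top$. Gram--Schmidt gives $U\in G$ with $\|U-U'\|\lesssim\omega^2$. The isometry $\hat T(x)=Ux+v'/\omega$ satisfies \eqref{eq:lift}, which proves (i). Finally, choose $\theta\le\eta/(64(d+1)^2)$.
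\end{proof}

\subsection{Transport and Statistical Guarantees}

\begin{lemma}\label{lem:couple}
For probability measures $\alpha,\alpha'$, we have $\V_s(\alpha,\alpha')\le\eps+\W_1^\eps(\alpha,\alpha')/s$. Moreover, there is a coupling $\pi$ of $\alpha,\alpha'$ with $\pi(\|x-y\|>2Ls)\le\V_s(\alpha,\alpha')+\delta$ for all $s\in\D$.
\end{lemma}
\begin{proof}
The first claim follows from convexity of TV and the bound $\V_s(\delta_x,\delta_y)\le\|x-y\|/s$ for point masses.

For the second we use the maximal coupling of Markov chains \cite{griffeath}. Start Brownian motions from $\alpha$ and $\alpha'$, and inspect them at the times $s^2$, $s\in\D$, in increasing order. Let $f_s,f_s'$ be the position densities of the paths that have not yet stopped. Stop a path of the first motion at $z$ with probability $(f_s\wedge f_s')(z)/f_s(z)$, and treat the second symmetrically. Both motions lose the same measure at each step. By induction, $f_s-f_s'=(\alpha-\alpha')*\gamma_s$, so the mass that survives step $s$ is $\V_s(\alpha,\alpha')$.

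The stopping time and place have the same law for both motions, with ``never'' as one possible value. Glue the motions along this variable, and let $\pi$ be the law of their starting points. Outside an event of probability $\delta$, both motions are within $Ls$ of their starting points at time $s^2$, for every $s\in\D$. Stopping by step $s$ then forces $\|x-y\|\le2Ls$.
\end{proof}

If $\pi$ has mass at most one and $\|x-y\|\le10$ on its support, a dyadic decomposition gives
\begin{equation}\label{eq:tail}
\int\|x-y\|^p\,d\pi\le(4L)^p\Big(\delta+\sum_{s\in\D}s^p\,\pi(\|x-y\|>2Ls)\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\mathsf A^\eps(\mu,\nu)$. Some minimizer $T(x)=Ux+v$ has $\|v\|\le2$, because projecting $v$ onto $B(0,2)$ does not increase its distance to any point $y-Ux$. By Lemma~\ref{lem:couple}, $\V_s(T_\sharp\mu,\nu)\le\eps+\Delta/s$.

Run Proposition~\ref{prop:core}, with $\eta/2$ in place of $\eta$, for $t_s=\eps+t/s$ and $t=\delta,2\delta,4\delta,\dots$. Stop at the first success, or return the identity once $t\ge1$. With probability at least $1-\delta$, we stop at $t\le2(\Delta+\delta)$ with $\V_s(\hat T_\sharp\mu,\nu)\le\kappa\eps+\kappa t/s$ for all $s\in\D$.

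Take the coupling of $\hat T_\sharp\mu$ and $\nu$ from Lemma~\ref{lem:couple}, and discard the mass $1\wedge\kappa\eps$ with the largest displacements. What remains has $\pi(\|x-y\|>2Ls)\le\kappa t/s+\delta$. By \eqref{eq:tail}, its cost is $O(L^2\kappa t)$. Enlarging $\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gw}]
For any isometry $T$ and any partial coupling $\pi$ of two clouds,
\[
\dis_{2,2}(\pi)^2\le4\,\dis_{1,2}(\pi)\le16\,\dis_{1,1}(\pi)\le32\int\|T(x)-y\|\,d\pi.
\]
A plan with zero distortion lies on the graph of a distance-preserving map, which extends to an isometry of $\R^d$. So $\GW^\eps=0$ implies $\mathsf A^\eps=0$, and the last claim follows.

It remains to show $\mathsf A^\eps\lesssim\lambda^{-2}\GW^\eps_{1,2}$. Normalize an optimal partial coupling, and let $D\lesssim\GW^\eps_{1,2}$ be its distortion. Let $(X,Y)$ and $(X',Y')$ be independent draws from it, centered at their means. Then $\|X\|,\|Y\|\le2$, and $\Sigma=\E XX^\top\succeq(\lambda-4\eps)I\succeq\lambda I/2$.

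Double centering of $\|X-X'\|^2-\|Y-Y'\|^2$ gives $\E|\langle X,X'\rangle-\langle Y,Y'\rangle|\le2D$. Multiply by $X'$ and average over $(X',Y')$. With $M=\Sigma^{-1}\E XY^\top$, this gives $\E\|X-MY\|\le8D/\lambda$. Since $\E[(X-MY)X^\top]=(I-MM^\top)\Sigma$, we get $\|I-MM^\top\|\lesssim D/\lambda^2$. An orthogonal polar factor $U$ of $M$ has $\|M-U\|\le\|I-MM^\top\|$. Hence $\E\|X-UY\|\lesssim D/\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
If $\xi$ exceeds a small constant, take $\hat T=\mathrm{id}$ and $\U=0$. Otherwise put $\delta=\xi$, $a=\xi^{-1/k}$, and $\bar\rho=\rho/a\ge\xi^{1/p}$. Project all observations radially onto $B(0,a)$ and divide by $a$, obtaining clouds $\alpha,\alpha'$. Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under the same map. Run the doubling search from the proof of Theorem~\ref{thm:main} on $\alpha,\alpha'$, now with $t_s=t/s^p$. It returns $\bar T$ at some $t\le2$, and we set $\hat T(x)=a\bar T(x/a)$. The time is $O(n^{2+\eta})$, since $\delta\ge n^{-1/2}$.

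Consider the isometry-invariant pseudometric $\mathsf D=\max_{s\in\D}s^p\V_s$, and let $Z=\mathsf D(\alpha,\bar\mu)+\mathsf D(\alpha',\bar\nu)$. We claim that $\E Z\lesssim L\bar\rho^p$. For every $R>0$,
\[
\E\V_s(\alpha,\bar\mu)\lesssim\eps+(aR)^{-k}+n^{-1/2}(1+R/s)^{d/2}.
\]
The first term accounts for the adversary, and the second for the mass outside $B(0,R)$. For the third, cover $B(0,R)$ by $O((1+R/s)^d)$ disjoint cubes of side $s$, with $\bar\mu$-masses $w_i$. Integrating the pointwise standard deviation of the smoothed clean empirical measure shows that cube $i$ contributes $O(\sqrt{w_i/n})$. Then apply Cauchy--Schwarz.

For $s\le\bar\rho$, trivially $s^p\V_s\le\bar\rho^p$. For $s\in[\bar\rho,1]$, take $R=a^{-1}(s/\bar\rho)^{p/k}$ to get
\[
s^p\,\E\V_s(\alpha,\bar\mu)\lesssim\bar\rho^p+s^p(R/s)^{d/2}n^{-1/2}.
\]
The last term is proportional to a power of $s$, so it is largest at an endpoint. At $s=\bar\rho$ it equals $\bar\rho^p(n\rho^d)^{-1/2}\le\bar\rho^p$. At $s=1$ we have $R\le1$, so it is at most $\xi\le\bar\rho^p$. Summing over $s\in\D$ proves the claim.

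Let $T$ attain $\Delta=\mathsf A^0(\mu,\nu)\le2$. Comparing means gives $\|T(0)\|\le4$. Projection changes each population by at most $a^{-k}=\xi$ in TV. So the rescaled map $T'(x)=T(ax)/a$ satisfies $\mathsf D(T'_\sharp\alpha,\alpha')\le Z+2\xi+\Delta/a$. Except with probability $\delta$, the search therefore ends with
\[
t\le2(Z+3\xi+\Delta/a),\qquad\mathsf D(\bar T_\sharp\bar\mu,\bar\nu)\le\kappa t+Z.
\]
Lemma~\ref{lem:couple} and \eqref{eq:tail} give $\W_p(\bar T_\sharp\bar\mu,\bar\nu)^p\le L^C(\kappa t+Z)$. Projection moves each population by at most $a^{1-k/p}\le\rho$ in $\W_p$. With $\U=a(L^C\kappa t)^{1/p}$, we obtain
\[
\W_p(\hat T_\sharp\mu,\nu)\le\U+a(L^CZ)^{1/p}+2\rho.
\]
On the failure event, both $\U$ and the loss are at most $a$ times a mild factor, and $a\delta\le\rho$. Jensen's inequality now gives both upper bounds, after enlarging $\kappa$.

For the lower bound, let $\|v\|=(\eps/2)^{-1/k}$. Let $\nu_\pm$ put mass $\eps/2$ at $\pm v$ and the rest at $0$, and let $\mu=\nu_+$. Both pairs $(\mu,\nu_\pm)$ are isometric and lie in $\mathcal G_k$. By Markov's inequality, with probability at least $1/2$ the second sample has at most $\eps n$ nonzero points. The adversary then moves them to $0$, and the observations do not depend on the sign. Since $\W_p(\nu_+,\nu_-)\ge(\eps/2)^{1/p-1/k}$, the triangle inequality shows that the risk under one of the signs is at least a quarter of this.
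\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Here $1/p+1/k=1/2$, so $1/p-1/k=1/2-2/k$. The condition on $k$ says $1/4-1/k\ge1/d$, which gives the form of $\rho$. For independent draws $(X,Y),(X',Y')$ from any coupling of $\mu,\nu$,
\[
\big|\|X-X'\|^2-\|Y-Y'\|^2\big|\le\big(\|\hat T(X)-Y\|+\|\hat T(X')-Y'\|\big)\big(\|X-X'\|+\|Y-Y'\|\big).
\]
H\"older's inequality gives $\GW(\mu,\nu)\le8\,\W_p(\hat T_\sharp\mu,\nu)$. Also, $\GW(\mu,\nu)=0$ implies $\mathsf A^0(\mu,\nu)=0$. Apply Markov's inequality to the two bounds of Theorem~\ref{thm:stat} for the test, and add them for the last claim.
\end{proof}

\section{Concluding Remarks}

In every fixed dimension, arbitrary contaminated point clouds can be aligned in little more time than it takes to write down their distance matrices, with a subpolynomial loss in accuracy. The result concerns exponents. Our constants grow very quickly with $d$ and $1/\eta$, and the algorithm is not practical as stated. We also do not obtain a multiplicative approximation to the quadratic GW distance of non-isometric data, because our multiscale proxy is two-sided only for $\W_1$. Such an approximation, a polylogarithmic $\kappa$, and almost linear running time are left open.

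\end{document}
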